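\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\def\Z{\mathbb{Z}}
\def\Q{\mathbb{Q}}
\def\F{\mathbb{F}}
\def\A{\mathcal{A}}
\def\C{\mathcal{C}}
\def\N{\mathcal{N}}
\def\Tr{\operatorname{Tr}}
\newtheorem{theo}{Theorem}[section]
\newtheorem{cor}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[theo]{Definition}

\begin{document}

\title{Finite $p$-groups, entropy vectors and an exponential gap from Abelian groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Paajanen proved that the entropy vectors of a $p$-group of class less than $p$
are Abelian group characterizable. We measure how badly this fails without the
bound on the class. We ask only for an Abelian vector that defines the same
secret sharing access structure, and compare the entropies of the shares with
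that of the secret. For every prime $p$ and all large $n$, there is a $p$-group
vector with $n$ shares of quasi-polynomial entropy for which every Abelian
vector needs a share of entropy $2^{n^\varepsilon}$. Here $\varepsilon>0$ is an
absolute constant. Already in class exactly $p$, shares of bounded entropy can
require Abelian shares of entropy $\Omega_p(n^{1/4})$. The main construction
uses topological $K$-theory.
\end{abstract}

\section{Introduction}

Many questions about the power of non-linear codes are questions about entropy
vectors. A finite group $G$ with subgroups $G_0,G_1,\dots,G_n$ gives the entropy
vector
\[
\mathfrak g=(g_S),\qquad g_S=\log|G:G_S|,\qquad G_S=\bigcap_{i\in S}G_i .
\]
Chan and Yeung \cite{CY} showed that these vectors generate the closed cone of
all entropy vectors. Linear codes come from Abelian groups, so one wants to know
how far from Abelian a group must be before it gives something better.

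Paajanen \cite{Paa} used the Lazard correspondence to show that a $p$-group of
class $c<p$ gives nothing new: each of its vectors is the vector of an Abelian
group. That paper regards the condition $c<p$ as technical and expects its
results to hold for all nilpotent groups. We test a much weaker conclusion, in
which the Abelian vector has to retain only one qualitative feature of
$\mathfrak g$. Write $\N=\{1,\dots,n\}$.

\begin{Def}
A vector $\mathfrak h=(h_S)_{S\subseteq\N\cup\{0\}}$ is a {\bf secret sharing
vector} if $h_0>0$ and $h_{S\cup\{0\}}-h_S\in\{0,h_0\}$ for all $S\subseteq\N$.
The sets for which the difference is $0$ are {\bf qualified}, and they form the
{\bf access structure} $\A$. The {\bf ratio} of $\mathfrak h$ is
$\max_{i\in\N}h_i/h_0$. The {\bf Abelian ratio} $\alpha(\A)$ is the infimum of
the ratios of the vectors with access structure $\A$ in the closed convex cone
generated by all Abelian group characterizable vectors.
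\end{Def}

The elements of $\N$ are called participants. If $G$ is a $p$-group and
$|G:G_0|=p$, then $\mathfrak g$ is a secret sharing vector, and $S$ is qualified
exactly when $G_S\le G_0$. We call such a vector a {\bf $p$-group scheme}. By
Paajanen's theorem, a $p$-group scheme of class less than $p$ has ratio at least
$\alpha(\A)$. Also $\alpha(\A)\le 2^n$ for every access structure \cite{ISN}.

Abelian representability of particular families of groups was studied by Thomas,
Markin and Oggier \cite{TMO}. Khazaei \cite{Kha} recently found a $2$-group of
class two whose vector on sixteen normal subgroups violates an Abelian
inequality by one bit. Craven \cite{Cra} found supersoluble groups that violate
the Ingleton inequality. Lazard's boundary also appears in constraint
satisfaction. Integer linear algebra solves coset problems over groups of class
two and odd order \cite{LP}, while the dihedral group of order $8$ needs the
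second level of the corresponding hierarchy \cite{Zhu,BHZ}. Large gaps between
non-linear and linear secret sharing are known from combining linear schemes
over two fields \cite{BW,PR}. Those constructions depend on mixing two primes,
which is not possible in a $p$-group.

We prove the following for every prime $p$ and all $n\ge n_0(p)$.

\begin{enumerate}
\item There is a $p$-group scheme of class exactly $p$ whose ratio is bounded in
terms of $p$ alone, while $\alpha(\A)\ge n^{1/4}/(120(p+1))$.
\item There is a $p$-group scheme of ratio $2^{O_p(\log^7n)}$ with
$\alpha(\A)\ge 2^{n^\varepsilon}$, where $\varepsilon>0$ is an absolute constant.
\end{enumerate}

The first result shows that the condition $c<p$ is sharp for every prime, even
if a loss of $o(n^{1/4})$ is allowed. The second shows that without the
condition, the general bound $2^n$ is the truth up to the value of
$\varepsilon$.

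The second result rests on an elementary fact: a set on which $\F_p^m$ acts
freely has size divisible by $p^m$. We show that $K$-theory can certify a version
of this fact while inspecting only $m^{O(1)}$ values of the action at a time, and
that such certificates give $p$-group schemes. Integer linear algebra has to
inspect $p^{\Omega(m)}$ values at a time, and this gives the lower bound.

\section{Abelian groups}

We start with the definitions needed for both lower bounds. A {\bf measure} on a
finite set is a function on it, with integer values unless we say otherwise.
Negative values are allowed. Mass, products and marginals are defined as for
probability distributions. We write $[E]$ for the indicator of a statement $E$,
and $[L]=\{1,\dots,L\}$ for an integer $L$.

\begin{Def}
A {\bf system} consists of a finite set $V$ of variables, each with an alphabet
of at most $\ell$ letters, and a set $\C$ of constraints. We also write $C$ for
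the set of variables of a constraint $C$. A {\bf design of degree $r$} is a
measure $\mu$ of mass $1$ on the assignments with the following property. For
every $C\in\C$ and every set $T$ of fewer than $r$ other variables, the marginal
of $\mu$ on $C\cup T$ is zero at each assignment that violates $C$.
\end{Def}

This is an integral form of the designs of proof complexity \cite{Bus}.

\begin{lem}\label{patch}
Let $\mathcal T$ be a family of subsets of $V$, closed under taking subsets. Let
$\mu_T$, $T\in\mathcal T$, be measures on the assignments of $T$ that are
consistent under taking marginals. Then they are the marginals of one measure.
\end{lem}

\begin{proof}
Choose a base letter $o_v$ for each variable, and put
\[
\mu=\sum_{T\in\mathcal T}\sum_x\mu_T(x)\bigotimes_{v\in T}(\delta_{x_v}-\delta_{o_v})
\otimes\bigotimes_{v\notin T}\delta_{o_v},
\]
where $x$ runs over the assignments of $T$ that use no base letter. The marginal
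of $\mu$ on $T$ agrees with $\mu_T$ at all such $x$. These values determine the
others by inclusion and exclusion.
\end{proof}

The next proposition is the rank method of Razborov and G\'al \cite{Raz,Gal},
which was applied to multilinear schemes in \cite{BBPT}. We need it over $\Z$.

\begin{prop}\label{rank}
Let $(M_a)$ be a finite family of qualified sets of $\A$, and $(U_b)$ a finite
family of unqualified sets. Let $W=(W_{ab})$ be an integer matrix whose rank
modulo every prime is at least $\rho$. Let $\rho_i$ be the rank over $\Q$ of the
submatrix $W_i$ with rows $\{a:i\in M_a\}$ and columns $\{b:i\notin U_b\}$. Then
$\alpha(\A)\sum_i\rho_i\ge\rho$.
\end{prop}

\begin{proof}
It suffices to prove, for the vector of an Abelian group $A$ with subgroups
$A_i$, the linear inequality $\sum_i\rho_ih_i\ge\rho\,\eta$, where
\[
\eta=h_0-\sum_a(h_{M_a\cup\{0\}}-h_{M_a})-\sum_b(h_0+h_{U_b}-h_{U_b\cup\{0\}}).
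\]
The inequality then holds on the closed cone, and $\eta=h_0$ for a vector with
access structure $\A$.

Put $A'=\bigcap_b(A_{U_b}+A_0)$, $A''=A_0+\sum_aA_{M_a}$ and $D=(A'+A'')/A''$.
The two sums in $\eta$ bound $\log|A'':A_0|$ and $\log|A:A'|$, so
$\log|D|\ge\eta$. For $x\in\bigoplus_bA_{U_b}$ put $f_a(x)=\sum_bW_{ab}x_b$, and
consider the homomorphisms
\[
F(x)=(f_a(x)+A'')_a,\qquad F_i(x)=(f_a(x)+A_i)_{a:\,i\in M_a}.
\]
The image of $F$ contains the image of $W$ acting on vectors with entries in
$D$. By the Smith normal form, it has order at least $|D|^\rho$. The terms with
$i\in U_b$ do not contribute to $F_i$, so the image of $F_i$ has order at most
$|A:A_i|^{\rho_i}$. Finally, if all $F_i(x)$ vanish, then $f_a(x)\in A_{M_a}$
for all $a$, and so $F(x)=0$. Hence $|D|^\rho\le\prod_i|A:A_i|^{\rho_i}$.
\end{proof}

We now pass from systems to access structures. This follows the lifting theorems
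of \cite{PR,GKRS,dR}, with an affine plane to handle alphabets of more than two
letters.

\begin{Def}
Let $q\ge\ell$ be a prime power, put $\Pi=\F_q^2$, and identify each alphabet
with a subset of $\F_q$. For $a,b\in\Pi$ let $s_v(a,b)$ be the slope of the line
through $a$ and $b$, if $a\ne b$ and this slope is a letter of $v$. Otherwise let
it be an arbitrary letter of $v$. The {\bf lift} of the system has as
participants the pairs $(C,a')$ with $C\in\C$ and $a'\in\Pi^C$. For
$a,b\in\Pi^V$ put
\[
M_a=\{(C,a|_C):C\in\C\},\qquad
U_b=\{(C,a'):(s_v(a'_v,b_v))_{v\in C}\text{ satisfies }C\}.
\]
An access structure {\bf separates the lift} if every $M_a$ is qualified and no
$U_b$ is.
\end{Def}

\begin{prop}\label{lift}
Suppose the system has a design $\mu$ of degree $r$, and
$\theta=|V|\ell/q\le1/2$. If $\A$ separates the lift, then
$\alpha(\A)\ge\theta^{-r}/(2|\C|)$.
\end{prop}

\begin{proof}
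Let $L_x$ be the $\Pi\times\Pi$ matrix whose $(a,b)$ entry is $1$ if some line of
slope $x$ contains both $a$ and $b$, and $0$ otherwise. Put
\[
W=\sum_x\mu(x)\bigotimes_{v\in V}(I-L_{x_v}).
\]
Over any field, the columns of the matrices $L_{x_v}$ for a fixed $v$ span a
space $E_v$ of dimension at most $\ell q$. For $T\subseteq V$ let $E_T$ be the
subspace of the tensor product with factors $E_v$ for $v\in T$ and full factors
elsewhere. Since $\mu$ has mass $1$, the columns of $W-I$ lie in
$\sum_vE_{\{v\}}$. Thus $W$ has rank at least $(1-\theta)q^{2|V|}$.

Fix a participant $i=(C,a')$ and a column $b$ of $W_i$. The assignment
$\xi=(s_v(a'_v,b_v))_{v\in C}$ violates $C$, and only the $x$ with $x|_C=\xi$
contribute to this column. The column is therefore a multiple of a column of
\[
\sum_{x:\,x|_C=\xi}\mu(x)\bigotimes_{v\notin C}(I-L_{x_v}).
\]
Expand the product, and collect the terms in which $T$ is the set of positions
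where a factor $L_{x_v}$ is chosen. If $|T|<r$, they cancel because $\mu$ is a
design. So all columns of $W_i$ lie in $\sum_{|T|=r}E_T$, formed on
$V\setminus C$, and $\rho_i\le\theta^rq^{2(|V|-|C|)}$. Hence
$\sum_i\rho_i\le|\C|\theta^rq^{2|V|}$, and Proposition \ref{rank} applies.
\end{proof}

\section{$p$-groups of class $p$}

We first apply the method at the boundary of the Lazard correspondence. Take the
free associative $\F_p$-algebra on the $x_i$, $i\in\Z/p$, and factor out all
monomials with a repeated letter. Let $H$ be the group generated by the elements
$1+x_i$. It is a quotient of Milnor's reduced free group \cite{Mil}, and is
dihedral of order $8$ when $p=2$.

The ideal $J=(x_i)$ has dimension less than $3\cdot p!$, and $J^{p+1}=0$. The
commutator $[1+x_0,\dots,1+x_{p-1}]$ is not $1$. So $H$ is a $p$-group of class
exactly $p$. Let $\sigma$ be the automorphism $x_i\mapsto x_{i+1}$, and let
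$\kappa:H\to\F_p$ be the homomorphism that takes the coefficient of $x_0$.

\begin{lem}\label{fix}
If $z\in H$ and $\sigma(z)=z$, then $\kappa(z)=0$.
\end{lem}

\begin{proof}
Every $x_i$ has the same coefficient $a=\kappa(z)$ in $z$. When the variables are
made to commute, $z$ becomes $\prod_i(1+ax_i)$. So $a^p$ is the sum of the
coefficients in $z$ of the monomials of degree $p$. These monomials fall into
$\sigma$-orbits of length $p$, on which the coefficients are constant. Hence
$a^p=0$.
\end{proof}

\begin{theo}\label{classp}
For every prime $p$ and all $n\ge n_0(p)$, there is a $p$-group scheme of class
$p$ with $n$ participants, ratio less than $3\cdot p!$, and
$\alpha(\A)\ge n^{1/4}/(120(p+1))$.
\end{theo}

\begin{proof}
Take variables $Z_0,Z_1,Z_2\in\Z/p\cup\{*\}$ and $X\in\{0,1\}$, with the five
constraints
\[
Z_0=Z_1,\quad Z_1=Z_2,\quad Z_2=Z_0+1,\quad X=[Z_0=0],\quad X=1,
\]
where $*+1=*$. Give each $Z_j$ the measure
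$\sum_{i\in\Z/p}\delta_i-(p-1)\delta_*$, and push it forward to the graphs of the
four binary constraints. The marginal on $X$ is $\delta_1$. These measures are
consistent, so Lemma \ref{patch} gives a design of degree $1$.

Let $G=\F_p\times(H^3\times\F_p)^\Pi$, with coordinates $s$ and
$z_{0,a},z_{1,a},z_{2,a},w_a$ for $a\in\Pi$. Define $G_0$ by $s=0$. To the five
kinds of participant of the lift attach the subgroups defined by
\[
z_{0,a}=z_{1,a'},\quad z_{1,a}=z_{2,a'},\quad z_{2,a}=\sigma(z_{0,a'}),\quad
w_a=\kappa(z_{0,a'}),\quad w_a=s .
\]
Each has index at most $|H|$. By Lemma \ref{fix}, every $M_a$ is qualified.
Given $b$, put $s=1$, $w_a=s_X(a,b_X)$ and $z_{j,a}=1+x_i$, where
$i=s_{Z_j}(a,b_{Z_j})$ and $x_*=0$. This element lies in $G_{U_b}$ and not in
$G_0$. So the scheme separates the lift.

Choose a power $q$ of $2$ with $5q^4\le n<80q^4$, and add participants with
$G_i=G$ until there are $n$. For large $n$, Proposition \ref{lift} gives
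$\alpha(\A)\ge q/(40(p+1))$, and $q>n^{1/4}/3$.
\end{proof}

\section{$p$-groups from $K$-theory}

In this section a complex is a finite $\Delta$-complex, and $|Y|$ is the number
of its simplices. Fix $m\ge1$, and write $\bar K^*(Y)=K^*(Y;\Z/p^m)$ for complex
$K$-theory with coefficients in $\Z/p^m$. We write $\beta$ for the Bott generator
of the reduced integral $K$-theory of an even-dimensional sphere. See \cite{Ati}
for background.

In the next proof the secret records in which of two orbits a point lies. This
device also underlies the schemes from graph isomorphism in \cite{VV}.

\begin{prop}\label{kscheme}
Let $Y$ be a complex of dimension at most $u$, where $u\ge1$ and $n\ge2u+2$.
Suppose each simplex $\sigma$ has a list $A(\sigma)\subseteq\N$ of at most $u$
participants, containing the lists of its faces. Let $Y_S$ be the subcomplex of
simplices with $A(\sigma)\subseteq S$, and let $s\in\bar K^1(Y)$. Then there is a
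$p$-group scheme of ratio at most $pm|Y|n^{O(u)}$ in which a nonempty set $S$ is
qualified if and only if $s|_{Y_S}\ne0$.
\end{prop}

\begin{proof}
\emph{A subcomplex for each participant.}
Let $\Sigma\cong S^{2u}$ be the boundary of a cyclic polytope of dimension
$2u+1$ with vertex set $\N$. Any $u$ of its vertices span a face. Let $F_i$ be
the set of points whose $i$th barycentric coordinate is maximal. The $F_i$ are
subcomplexes of the barycentric subdivision, and they cover $\Sigma$. Give
$T=Y\times\Sigma$ the resulting product triangulation, so that
$|T|\le|Y|n^{O(u)}$. Put
\[
T_i=(Y\times F_i)\cup\bigcup_{j\in\N}(Y_{\N\setminus\{j\}}\times F_j),
\qquad T(S)=\bigcup_{i\in S}T_i .
\]
We claim that, for $S\neq\varnothing$, the class $s\times\beta$ vanishes on
$T(S)$ if and only if $s$ vanishes on $Y_S$. One direction follows from
$Y_S\times\Sigma\subseteq T(S)$ and Bott periodicity.

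For the other, choose continuous functions $d_j\ge0$ on $Y$ with zero sets
$Y_{\N\setminus\{j\}}$. For $y\notin Y_S$, let $\varphi(y)\in\Sigma$ have
barycentric coordinates proportional to $d_j(y)$ for $j\notin S$, and $0$ for
$j\in S$. At most $u$ of these are nonzero. If $(y,z)\in T(S)$, then $z\in F_j$
for some $j$ at which $\varphi(y)$ has coordinate $0$. So $z\ne\varphi(y)$. On
the open part of $T(S)$ over $Y\setminus Y_S$, the projection to $\Sigma$ is
therefore homotopic to the antipode of $\varphi$. That map is not surjective, so
$\beta$ vanishes on this part. If $s$ vanishes on $Y_S$, it also vanishes on a
neighbourhood of $Y_S$. The two factors of $s\times\beta$ then vanish on two open
sets that cover $T(S)$, so their product is zero.

\emph{A $p$-group whose orbits are homotopy classes.}
Let $Z$ be a minimal Kan complex representing $\bar K^1$. It has one vertex, it
is a simple space, and each $\pi_j(Z)$ is $0$ or $\Z/p^m$. Two $j$-simplices
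$z,z'$ with the same boundary have a difference $d(z,z')\in\pi_j(Z)$. By
minimality it is zero only if $z=z'$. Thus the set $\Omega_i$ of simplicial maps
$T_i\to Z$ has at most $p^{m|T|}$ elements.

Consider the simplicial maps $\gamma:T\times Z\to Z$ that are homotopic to the
projection. Each map $(t,z)\mapsto(t,\gamma(t,z))$ is fibrewise homotopic to the
identity of a minimal fibration, so it is an automorphism
\cite[Section I.10]{GJ}. Let $\Gamma$ be the finite permutation group that these
automorphisms induce on the simplices of dimension at most $\dim T$. It acts on
each $\Omega_i$, viewed as a set of sections.

Suppose $\gamma$ fixes all simplices of dimension less than $j$. Fix a
$j$-simplex $t$ and write $\gamma z=\gamma(t,z)$. Since $\gamma$ is homotopic to
the projection, $d(\gamma z,\gamma z')=d(z,z')$. Hence $d(z,\gamma z)$ is
constant on the simplices $z$ with a given boundary, and the $p^m$th power of
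$\gamma$ fixes all $j$-simplices. By induction, $\Gamma$ is a $p$-group.

Let $x:T\to Z$ be the constant map, and let $y:T\to Z$ represent $s\times\beta$.
If an element of $\Gamma$ takes $x$ to $y$ on $T(S)$, then they are homotopic
there. Conversely, a homotopy from $x$ to $y$ on $T(S)\times\{*\}$ extends to a
homotopy of $T\times Z$ that starts at the projection. Its end is an element that
takes $x$ to $y$ on $T(S)$.

\emph{The scheme.}
Let $G=\Gamma\wr\Z/p$ and $G_0=\Gamma^p$. Let $G_i$ be the stabilizer of the
point $(y,x,\dots,x)$ of $\Omega_i^p$. Then $G_S\not\le G_0$ exactly when $x$ and
$y$ lie in one $\Gamma$-orbit on $T(S)$, that is, when $s|_{Y_S}=0$. Finally
$|G:G_i|\le p^{pm|T|}$.
\end{proof}

We apply this to systems that describe finite covering spaces. Let $B$ be a
complex whose vertices are coloured with an even number $k$ of colours, so that
the vertices of each simplex have distinct colours. An {\bf arrow} is an oriented
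edge, or the identity $1_v$ of a vertex. Let $\Lambda=[\lambda]$ be a set of
slots. Let $\omega$ be a cover of a subcomplex $B_0$ whose fibres over the
vertices are subsets of $\Lambda$.

\begin{Def}
The {\bf covering system} has a variable $x_{e,i}\in\Lambda\cup\{*\}$ for each
arrow $e$ and slot $i$, with $x_{1_v,i}\in\{i,*\}$. It records where $e$
transports $i$, and $*$ means that the slot is empty. For $e$ in $B_0$, the
alphabet is the single letter prescribed by $\omega$. The constraints are:
\begin{enumerate}
\item[(a)] $x_{e,i}=*$ if and only if $x_{1_v,i}=*$, where $v$ is the start of $e$;
\item[(b)] if $x_{e,i}=j$ then $x_{e',j}=x_{e'',i}$, for all $i,j\in\Lambda$ and
all arrows $e:u\to v$, $e':v\to w$, $e'':u\to w$ of one simplex.
\end{enumerate}
\end{Def}

Its solutions are the covers that extend $\omega$ and have their vertex fibres in
$\Lambda$. Write $[\omega]\in\bar K^0(B_0)$ for the class of the vector bundle
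whose fibres have the fibres of $\omega$ as bases.

\begin{prop}\label{cover}
Suppose $[\omega]$ is not the restriction of a class in $\bar K^0(B)$. Then any
lift of the covering system with $n\ge4k^3+2$ participants is separated by a
$p$-group scheme of ratio at most $pm|B|n^{O(k^3)}$.
\end{prop}

\begin{proof}
We show that the Pontryagin--Thom map of a cover can be computed from few
variables at a time.

\emph{The obstruction.}
For $z\in B$, let $t_c(z)$ be the barycentric coordinate at the vertex of colour
$c$, or $0$ if there is none. Put
\[
Q=[-1,\lambda+1]^k,\qquad X=B\times Q,\qquad X_0=(B_0\times Q)\cup(B\times\partial Q).
\]
A sheet over a simplex, passing through the slot $i_c$ at the vertex of colour
$c$, is placed in $X$ as the graph of $\psi(z)=(t_c(z)i_c)_c$. Its {\bf collapse}
sends $(z,y)$ to the point $3k(y-\psi(z))$ of $S^k=[-1,1]^k/\partial$, or to the
base point if this vector is outside the cube.

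Some $t_c(z)$ is at least $1/k$. So distinct sheets of $\omega$ are at distance
at least $1/k$ in the maximum norm, and their collapses combine to a map
$f_0:X_0\to S^k$ that is constant on $B\times\partial Q$. Under Bott periodicity,
$f_0^*\beta$ corresponds to the transfer of $1$, which is $[\omega]$; see
\cite[Chapter 4]{Ada}. The coboundary of $f_0^*\beta$ is therefore a nonzero
class $s_0$ in
\[
\bar K^1(X^+)\cong\bar K^1(X,X_0)\cong\bar K^1(B,B_0),
\]
where $X^+$ is $X$ with a cone attached to $X_0$.

\emph{Local collapse maps.}
Start from a product triangulation of $X$ and subdivide barycentrically
$O(k\log(k\lambda))$ times. Then the coordinates $t_c$ and $y_c$ vary by less
than $1/(3k(\lambda+1))$ on each simplex. Since $k,\lambda\le n$, there are at
most $|B|n^{O(k^3)}$ simplices.

Let $\sigma$ be a simplex of $X$, and let $\tau$ be the smallest simplex of $B$
containing its projection. For a vertex $v$ of $\tau$ of colour $c$, say that
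$(z,y)\in\sigma$ is {\bf near} $(v,i)$ if
\[
t_c(z)\ge1/k\quad\text{and}\quad|y_c-t_c(z)i|\le1/(3k).
\]
By the choice of subdivision, for each $v$ there is at most one $i$ such that a
point of $\sigma$ is near $(v,i)$. Let $V(\sigma)$ consist of the variables
$x_{e,i}$ for these pairs $(v,i)$ and the arrows $e$ of $\tau$ starting at $v$.
Let $\C(\sigma)$ consist of the constraints whose variables all lie in
$V(\sigma)$. Then $|V(\sigma)|\le k^2$ and $|\C(\sigma)|\le2k^3$, and both sets
shrink on passing to a face.

An assignment of $V(\sigma)$ that satisfies $\C(\sigma)$ defines a map
$\sigma\to S^k$ as follows. Work on the closed set where $t_c\ge1/k$. If a point
of $\sigma$ is near $(v,i)$ and $x_{1_v,i}=i$, use the collapse of the sheet
through the slots $x_{e,i}$, which exist by (a). Otherwise use the constant map.

Suppose this rule sends $(z,y)$ to a point other than the base point. Let
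$e:v\to w$ be an arrow of $\tau$, where the coordinate of $z$ at $w$ is also at
least $1/k$. Then $(z,y)$ is near $(w,x_{e,i})$, and by (b) the rule for $w$ uses
the same sheet. So the rules agree on overlaps and define a continuous map. These
maps are compatible with restriction to faces, and they equal $f_0$ on $X_0$.

\emph{The lifted complex.}
Give the cone on a simplex of $X_0$ the same sets $V$ and $\C$ as its base, and
give the apex empty sets. Let $Y$ have a simplex $(\sigma,a)$ for each simplex
$\sigma$ of $X^+$ and each $a\in\Pi^{V(\sigma)}$. Faces are obtained by
restriction. Thus $|Y|\le|B|n^{O(k^3)}$. Give $(\sigma,a)$ the list
$\{(C,a|_C):C\in\C(\sigma)\}$, and let $s$ be the pullback of $s_0$ to $Y$.

Each $a\in\Pi^V$ gives a section $X^+\to Y_{M_a}$, so $s$ is nonzero on
$Y_{M_a}$. On a simplex $(\sigma,a)$ of $Y_{U_b}$, the assignment
$(s_v(a_v,b_v))_{v\in V(\sigma)}$ satisfies $\C(\sigma)$. The local maps then
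extend the pullback of $f_0$ to the whole part of $Y_{U_b}$ over $X$. So the
coboundary $s$ vanishes on $Y_{U_b}$. Now apply Proposition \ref{kscheme} with
$u=2k^3$.
\end{proof}

\section{General $p$-groups}

It remains to find a covering system that has both an obstruction in $K$-theory
and a design of large degree. Let $m$ be a large multiple of $3$, and put
\begin{gather*}
P=\F_p^m,\qquad d=m(6pm+1)+1,\qquad R=\lfloor(p^{m/3}-1)/2\rfloor,\\
N_0=p^{m-2},\qquad N_1=p^{m-1}-N_0,\qquad L=17Rp^m .
\end{gather*}

For a finite group $D$, let $B_D$ be the join of $d+1$ copies of $D$, divided by
the diagonal action. The join is $(d-1)$-connected, so $B_D$ classifies principal
$D$-bundles over complexes of dimension less than $d$. It has $d+1$ vertices. A
$D$-set gives a cover of $B_D$ with that set as its fibre over each vertex.

Let $B$ be obtained from $B_P$ by attaching a {\bf tube} $B_{\F_p}\times[0,R+2]$
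for each $g\in P\setminus\{0\}$. Level $0$ of the tube is attached by the
embedding induced by $1\mapsto g$. Triangulate the prisms between integer levels
without new vertices. Colour a vertex by its position in the join and the parity
of its level, so that $k=2(d+1)$. The slots are
$\Lambda=([L]\sqcup[N_1])\times\F_p$. Let $B_0$ be the union of the far ends of
the tubes, and let $\omega$ be given on each of them by the free $\F_p$-set
$[N_1]\times\F_p$. Call this covering system $\Phi_m$.

\begin{prop}\label{obstruct}
The class $[\omega]$ is not the restriction of a class in $\bar K^0(B)$.
\end{prop}

\begin{proof}
We use a finite form of Atiyah's comparison between $K(BP)$ and the
representation ring \cite{Ati2}. The lens space $\mathcal L_a=S^{2a+1}/\F_p$ is
the circle bundle of $\chi^p$ over $\mathbb{CP}^a$, where $\chi$ is the Hopf
bundle. Put $x=\chi-1$ and $\phi=\chi^p-1$. For a complex $Y$ with
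$A=\bar K^*(Y)$, we have the Gysin sequence
\[
A[x]/(x^{a+1})\xrightarrow{\phi}A[x]/(x^{a+1})\to\bar K^*(Y\times\mathcal L_a)
\to A[x]/(x^{a+1})\xrightarrow{\phi}A[x]/(x^{a+1}).
\]
As $x^p\equiv\phi\pmod p$, we have $x^{pj}\in(\phi,p^j)$ for every $j$. Also
$p^{2m}A=0$, by universal coefficients. So the kernel of $\phi$ is killed by
$x^{2pm}$, and the kernel for $a=3pm$ restricts to zero for $a=pm$. Hence every
class on $Y\times\mathcal L_{3pm}$ restricts on $Y\times\mathcal L_{pm}$ to a
polynomial in $\chi$ over $A$. Taking one factor at a time, every class in
$\bar K^0(\mathcal L_{3pm}^m)$ restricts on $\mathcal L_{pm}^m$ to the class of a
virtual representation of $P$. With $Y$ a point, the sequence also shows that
$(\Z/p^m)[\chi]/(\chi^p-1)$ embeds in $\bar K^0(\mathcal L_{pm})$.

Suppose $\xi\in\bar K^0(B)$ restricts to $[\omega]$. Pull $\xi$ back along the
classifying map $\mathcal L_{3pm}^m\to B_P$, and let $\rho$ be a virtual
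character that represents it on $\mathcal L_{pm}^m$. For each $g\ne0$, raising
coordinates to suitable powers gives a map $\mathcal L_{pm}\to\mathcal L_{pm}^m$
that induces $1\mapsto g$. In $B$ it is homotopic to the classifying map from
$\mathcal L_{pm}$ to the far end of the tube of $g$. So $\rho$ restricted to
$\langle g\rangle$ is congruent modulo $p^m$ to $N_1$ times the regular
character. This gives $\rho(0)\equiv pN_1$ and $\rho(g)\equiv0$ for $g\neq0$. But
$\sum_{g\in P}\rho(g)$ is divisible by $p^m$, and $pN_1=p^m-p^{m-1}$ is not.
\end{proof}

The design will behave like a free $P$-set with $-1/p^2$ orbits. We need two
known facts about measures. In both, $L'\ge2j$.

\begin{enumerate}
\item[(F1)] Let $|U|=j$. Consistent measures on the injections $U'\to[L']$, for
all $U'\subsetneq U$, are the marginals of a measure on the injections
$U\to[L']$. The same holds over $\F_p$. Indeed, the alternating sum of the given
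measures with $|U'|=j-1$ is a reduced $(j-2)$-cycle of the $j\times L'$
chessboard complex, and this complex is $(j-2)$-connected \cite{BLVZ}.
\item[(F2)] Let $\partial$ send a $j$-subset of $[L']$ to the sum of its
$(j-1)$-subsets. Write subsets as monomials. Then the kernel of $\partial$ over
$\Z$ is generated by the products $(a_1-b_1)\cdots(a_j-b_j)$ on $2j$ distinct
points \cite{GrJ}.
\end{enumerate}

\begin{lem}\label{shuffle}
Let $I$ be a finite set. For all $U\subseteq I$ with $2|U|\le L'$ there are
measures $\mu_U$ of mass $1$ on the injections $\pi:U\to[L']$, consistent under
restriction, such that the measure $s_{|U|}$ of the image $\pi(U)$ depends only
on $|U|$. The event $J\subseteq\pi(U)$ has weight
$\binom{|U|}{|J|}s_{|J|}(J)$.
\end{lem}

\begin{proof}
Use induction on $j=|U|$, and choose $\mu_U$ by (F1). The measure $s$ of its
image satisfies $\partial s=js_{j-1}$. So the image measures for different $U$
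differ by elements of $\ker\partial$. Each generator in (F2) is the image of the
measure $\bigotimes_i(\delta_{a_i}-\delta_{b_i})$, whose proper marginals vanish.
We can therefore correct the $\mu_U$ so that their image measures agree. For the
last assertion, sum over the subsets of $U$ that could map onto $J$.
\end{proof}

The next lemma is an instance of the localization argument for actions of
elementary Abelian groups without fixed points; compare \cite{CF}. We use Tate
cohomology as in \cite[Chapter VI]{Bro}. A group acts by translation on the
injections defined on it, and $\Tr$ denotes the sum of all translates.

\begin{lem}\label{orbit}
There is a measure $\nu$ of mass $1$ on the injections $P\to[8p^m]$ such that
every marginal of $\Tr\nu$ on at most $2R$ elements of $P$ is divisible by $p^3$.
\end{lem}

\begin{proof}
Let $P_1=\F_p^{m/3}$. Let $\mathcal M_j$ be the $\F_pP_1$-module of consistent
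families of $\F_p$-valued measures on the injections $U\to[2|P_1|]$, for
$U\subseteq P_1$ with $|U|\le j$. Thus $\mathcal M_0=\F_p$ records the mass. By
(F1), $\mathcal M_j\to\mathcal M_{j-1}$ is onto. Its kernel is a direct sum
indexed by the $j$-subsets of $P_1$. For $0<j\le2R<|P_1|$ no such subset is
invariant, so this kernel is a sum of modules induced from proper subgroups.

Let $\zeta\in H^*(P_1;\F_p)$ be the product of the Bocksteins of all nonzero
classes of degree one. It is not nilpotent, and it restricts to zero on every
proper subgroup. By Shapiro's lemma and the filtration above, $\zeta^{2R}$ kills
$\hat H^*(P_1;\mathcal K)$, where $\mathcal K$ is the kernel of
$\mathcal M_{2R}\to\F_p$.

By Tate duality, the generator of $\hat H^{-1}(P_1;\F_p)$ is a multiple of the
nonzero class $\zeta^{2R}$. So its image in $\hat H^0(P_1;\mathcal K)$ is zero,
and it lifts to $\hat H^{-1}(P_1;\mathcal M_{2R})$. This means that some element
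of $\mathcal M_{2R}$ of mass $1$ is killed by $\Tr$. Extend it by (F1) to a
measure on the injections $P_1\to[2|P_1|]$, and lift this to an integer measure
$\nu_1$ of mass $1$.

Now write $P=P_1^3$ and $[8p^m]=[2|P_1|]^3$. Let $\nu$ be the measure of
$\varphi_1\times\varphi_2\times\varphi_3$ under $\nu_1^{\otimes3}$. The marginal
of $\Tr\nu$ on $U$ is the image of the product of the marginals of $\Tr\nu_1$ on
the three projections of $U$. Each of these is divisible by $p$.
\end{proof}

\begin{prop}\label{design}
The system $\Phi_m$ has a design of degree $r=\lfloor R/p\rfloor-3$.
\end{prop}

\begin{proof}
\emph{Measures with $t$ orbits.}
Inside $[L]$ fix $2R$ disjoint blocks of size $8p^m$, and a further set $I_0$ of
$N_0$ points. For each integer $0\le t\le R$, make the following choices in turn
and multiply their weights.
\begin{enumerate}
\item Choose $t$ of the blocks, using the measure $s_t$ of Lemma \ref{shuffle}
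with $L'=2R$.
\item In each chosen block, choose an injection of $P$ using $\nu$. The union $S$
of the images is a free $P$-set. Put $U_0=S\cup I_0$.
\item For $l=1,\dots,R$, choose $\pi_l:U_{l-1}\to[L]$ using the measure
$\mu_{U_{l-1}}$ of Lemma \ref{shuffle} with $L'=L$. Put $U_l=\pi_l(U_{l-1})$. We
call $\pi_l$ the $l$th layer.
\end{enumerate}
Write $E_t$ for summation against this measure, which has mass $1$. Note that
$|U_l|=p^mt+p^{m-2}$, and that this expression vanishes at $t=-1/p^2$.

\emph{The assignments.}
Over $B_P$ take the cover given by the $P$-set $(S\times\F_p)\sqcup P$, where $P$
acts trivially on the factor $\F_p$. The last copy of $P$ occupies the slots
$(I_0\sqcup[N_1])\times\F_p$ in a fixed way. For $0\le l\le R$, over level $l+1$
of each tube take the $\F_p$-set $(U_l\sqcup[N_1])\times\F_p$, with the action on
the second factor.

In the tube of $g$, join levels $0$ and $1$ by the equivariant bijection
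\[
(\sigma+jg,\ c)\longmapsto(\sigma+cg,\ j),\qquad j,c\in\F_p,
\]
where $\sigma$ is the least point of its $\langle g\rangle$-orbit in $S$. On the
last copy of $P$, use a fixed equivariant bijection onto
$(I_0\sqcup[N_1])\times\F_p$. For $1\le l\le R$, join levels $l$ and $l+1$ by
$\pi_l$ and the identity of $[N_1]$. In the last prism, continue the sheets
$[N_1]\times\F_p$ to the boundary. Give the value $*$ to the variables that would
transport $U_R\times\F_p$ to the boundary.

The only constraints that can fail are those of type (a) for these last
variables. Each fails exactly when $j\in U_R$ for a particular $j$.

Call $[\sigma\in S,\ \sigma+h=\sigma']$ for $h\in P$, and $[\pi_l(i)=j]$, the
{\bf basic indicators}. Each variable of $\Phi_m$ is a function of at most $p$ of
the possibly undefined quantities $\sigma+h$, $\pi_l(i)$ and $\pi_l^{-1}(j)$. So
the indicator of an assignment of at most $r+2$ variables is an integer
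polynomial of degree at most $p(r+2)<R$ in the basic indicators.

\emph{Integrality.}
We claim that if $f$ is an integer polynomial of degree at most $R$ in the basic
indicators, then
\begin{equation}\label{poly}
E_tf=\sum_{j\le\deg f}c_j\,p^{3j}\binom tj\qquad(0\le t\le R),
\end{equation}
with integers $c_j$ independent of $t$.

Sum out the layers, starting from the last. A nonzero monomial in the indicators
of layer $l$ says that $\pi_l$ extends a given injection $\iota:U\to[L]$. Summing
over $\pi_l$ replaces it by $\mu_U(\iota)[U\subseteq U_{l-1}]$. This has degree
at most $|U|$ in the earlier indicators, so the degree does not increase.

We are left with monomials that involve the action only. If such a monomial
involves $j$ blocks, the weight with which they are all chosen is a fixed integer
times $\binom tj$. Within one block, the monomial describes a translation
invariant event. This event says that a nonempty set of at most $2R$ points lies
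in the image, and it restricts their preimages in $P$. Translations act freely on
the possible tuples of preimages. So the weight of the event is a sum of values
of marginals of $\Tr\nu$, and is divisible by $p^3$ by Lemma \ref{orbit}. This
proves \eqref{poly}.

Let $E=\sum_{t=0}^Rw_tE_t$, where the $w_t\in\Q$ are the Lagrange weights that
evaluate a polynomial of degree at most $R$ at $t=-1/p^2$. The number
$\binom{-1/p^2}{j}$ is integral at every prime other than $p$. Its $p$-adic
valuation is $-2j-v_p(j!)\ge-3j$. By \eqref{poly}, the rational measure $E$ has
integer marginals on all sets of at most $r+2$ variables. Its mass is $1$.

\emph{Violations have weight zero.}
Let $f=[j\in U_R]f'$, where $f'$ is a monomial of degree less than $R$. Some
layer $l$ does not occur in $f'$. Sum out the layers after $l$ as above. The
result is an integer combination of terms $[J\subseteq U_l]f''$, where
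$J\ne\varnothing$, the monomial $f''$ depends only on choices before layer $l$,
and $|J|+\deg f''\le R$. By Lemma \ref{shuffle},
\[
E_t\bigl([J\subseteq U_l]f''\bigr)=\binom{p^mt+p^{m-2}}{|J|}\,s_{|J|}(J)\,E_tf''.
\]
The right side is a polynomial in $t$ of degree at most $R$, and it vanishes at
$t=-1/p^2$. Hence $Ef=0$.

A constraint has at most three variables. So the marginals of $E$ on sets of at
most $r+2$ variables have all the vanishing required of a design of degree $r$.
By Lemma \ref{patch}, they are the marginals of an integer measure.
\end{proof}

\begin{theo}[Main Theorem]\label{main}
There is an absolute constant $\varepsilon>0$ with the following property. For
every prime $p$ and all $n\ge n_0(p)$, there is a finite $p$-group $G$ with
subgroups $G_0,\dots,G_n$ such that
\[
|G:G_0|=p,\qquad \log_p|G:G_i|\le2^{O_p(\log^7n)}\quad(i\in\N),
\]
and the access structure $\A=\{S\subseteq\N:G_S\le G_0\}$ has
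$\alpha(\A)\ge2^{n^\varepsilon}$.
\end{theo}

\begin{proof}
The system $\Phi_m$ involves only the simplices of $B$ of dimension at most two.
So, once $m$ is large in terms of $p$, the numbers $|V|$, $|\C|$ and $\ell$ are
$p^{O(m)}$ with an absolute constant. Take the least power $q$ of $2$ with
$q\ge2|V|\ell$. The lift has between $p^m$ and $p^{c_0m}$ participants, where
$c_0$ is absolute.

We have $k=O_p(m^2)$ and $|B|=2^{O_p(m^3)}$. By Propositions \ref{obstruct} and
\ref{cover}, the lift is separated by a $p$-group scheme of ratio
$2^{O_p(m^7)}$. By Propositions \ref{design} and \ref{lift}, its access structure
satisfies
\[
\alpha(\A)\ge2^{r-1}/|\C|\ge2^{p^{m/4}}
\]
for large $m$. Given $n$, choose the largest multiple $m$ of $3$ with
$p^{c_0m}\le n$, and add participants with $G_i=G$. Then
$\varepsilon=1/(5c_0)$ works.
\end{proof}

\begin{cor}
For the access structures of Theorem \ref{main}, every secret sharing vector of a
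finite nilpotent group whose class is less than each prime dividing its order has
ratio at least $2^{n^\varepsilon}$.
\end{cor}

\begin{proof}
Such a vector is Abelian group characterizable by \cite{Paa}.
\end{proof}

\section{Conclusion}

The condition $c<p$ in Paajanen's theorem cannot be removed for any prime, even
in an approximate form. Below class $p$ nothing is lost by passing to an Abelian
group. At class $p$ the loss can be a power of $n$, and with no restriction on
the class it can be exponential in a power of $n$. The lower bounds hold on the
whole closed Abelian cone. In particular they apply to linear schemes over all
finite fields and with secrets of any length.

Theorem \ref{main} bounds the entropies, that is, the indices of the subgroups.
It gives no comparable bound on the order or the class of $G$. We also do not
know whether its quasi-polynomial ratio can be made polynomial. Finally, our
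examples use many subgroups, and they do not decide whether nilpotent groups
satisfy the Ingleton inequality.

\end{document}
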